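# Certainty and KD45: A Short Completeness Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** An agent is *certain* of a fact if the fact has probability 1. Halpern showed that, for one agent with one discrete probability function, the modal logic KD45 is a sound and complete axiomatization of certainty, with arbitrary nesting allowed. We give a short proof of this theorem directly from the axioms. Given a consistent formula, we take a minimal set of truth assignments such that the formula is consistent with the agent being certain of that set. One induction then shows that the uniform distribution on this set yields a model of the formula. The proof uses no maximal consistent sets, no accessibility relation, no filtration, and no preliminary elimination of nested operators. The same argument shows that S5 is complete when every state has positive probability.

## 1 Introduction

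Belief has been modelled both by modal logic and by probability. The main theorem of Halpern's paper [Hal89, Theorem 4.1] says that the two approaches agree at probability 1. If a single agent has a fixed discrete probability function, and we read "believes" as "assigns probability 1 to", then the valid formulas are exactly the theorems of KD45. Soundness is easy. The work lies in finding a probability structure that satisfies a given consistent formula.

The usual approach is to construct the states first, out of maximal consistent sets of formulas. One must then supply, for each fact that the agent does not believe, a state that he considers possible and in which the fact fails. We instead take the states to be ordinary truth assignments, and choose only the *support* of the probability function. We make the support as small as consistency permits, so that the agent is as opinionated as the given formula allows. He then provably fails to be certain of any event that omits part of the support, since otherwise we could have shrunk the support further. This observation replaces the construction of witnesses.

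There are several earlier routes to the theorem. The report [Hal89] states it without proof, after recalling the completeness and finite model theorems for Kripke structures, from which it can be derived. Its modal content is that KD45 is complete for finite structures in which one nonempty set of worlds is considered possible everywhere. This is well known; see [FHMV95, Chapter 3] and [Pie09]. Rodriguez, Tuyt, Esteva, and Godo [RTEG21] build a canonical model without an accessibility relation, in a more general many-valued setting. An older method, going back to Wajsberg [Waj33] and Carnap [Car46] for S5, reduces formulas to a normal form without nesting.

We also borrow some ideas. Our induction follows the pattern of Kalmár's proof for propositional logic [Kal35], in which the evaluation of a formula is reproduced inside the proof system. That an introspective agent's beliefs are determined by his propositional beliefs is familiar from autoepistemic logic [Moo85]. Formulas specifying exactly which truth assignments an agent considers possible appear, for example, in [Lev90, DGP23]. What we add is the use of a minimal support to obtain such a specification without writing it down. We have not seen this argument elsewhere. The theorems themselves are not new.

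We fix the language and semantics in Section 2 and the axioms in Section 3. Section 4 contains the proof. In Section 5 we draw some further consequences, and in Section 6 we compare the proof with the earlier ones.

## 2 Reasoning about certainty

Our definitions are those of [Hal89]. The language $\mathcal{L}^C$ is built from a nonempty set of primitive propositions using $\neg$, $\wedge$, and the operator $Cert$. The connectives $\vee$, $\Rightarrow$, and $\equiv$ are the usual abbreviations, and *false* is a fixed propositional contradiction.

A *probability structure* $N = (S, \pi, pr)$ consists of a finite or countably infinite set $S$ of states, a truth assignment $\pi(s)$ for each $s \in S$, and a discrete probability function $pr$ on $S$. The set $S_\psi$ of states where $\psi$ is true is defined by induction:

$$S_p = \{s : \pi(s)(p) = \mathbf{true}\}, \qquad S_{\neg\psi} = S - S_\psi, \qquad S_{\psi \wedge \chi} = S_\psi \cap S_\chi,$$

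$$S_{Cert(\psi)} = \begin{cases} S & \text{if } pr(S_\psi) = 1, \\ \emptyset & \text{otherwise.} \end{cases}$$

We say that $\psi$ is *valid* in $N$ if $S_\psi = S$, and *satisfiable* in $N$ if $S_\psi \neq \emptyset$. Let $\mathcal{N}_0$ be the class of all probability structures. An axiom system is *sound* for a class if every provable formula is valid in all structures of the class, and *complete* if the converse holds.

## 3 Axioms for belief

By a *tautology* we mean any instance in $\mathcal{L}^C$ of a propositional tautology. The system $KD45^C$ has the following axioms and rules:

**P** All tautologies

**K** $(Cert(\varphi) \wedge Cert(\varphi \Rightarrow \psi)) \Rightarrow Cert(\psi)$

**D** $\neg Cert(\mathit{false})$

**4** $Cert(\varphi) \Rightarrow Cert(Cert(\varphi))$

**5** $\neg Cert(\varphi) \Rightarrow Cert(\neg Cert(\varphi))$

**R1** From $\varphi$ and $\varphi \Rightarrow \psi$ infer $\psi$

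**R2** From $\varphi$ infer $Cert(\varphi)$

We write $\vdash \varphi$ if $\varphi$ is provable, and call $\varphi$ *consistent* if $\neg\varphi$ is not provable. We need one standard derived rule (cf. [Che80]):

**RK** If $(\chi_1 \wedge \dots \wedge \chi_k) \Rightarrow \chi$ is a tautology, where $k \geq 0$, then $\vdash (Cert(\chi_1) \wedge \dots \wedge Cert(\chi_k)) \Rightarrow Cert(\chi)$.

To derive it, apply **R2** to the tautology $\chi_1 \Rightarrow (\dots \Rightarrow (\chi_k \Rightarrow \chi)\dots)$, and then use **K** $k$ times.

## 4 Relating certainty and belief

**Theorem 4.1** [Hal89]**:** *A formula of $\mathcal{L}^C$ is provable in $KD45^C$ iff it is valid in every structure in $\mathcal{N}_0$.*

**Proof:** For soundness, **P** and **R1** are immediate. **K** is valid because the intersection of two sets of probability 1 has probability 1, and **D** because $pr(\emptyset) = 0$. **R2** preserves validity because $pr(S) = 1$. Finally, **4** and **5** are valid because their antecedents, if true at some state, are true at all states.

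For completeness, it suffices to show that every consistent formula $\varphi$ is satisfiable, since the negation of an unprovable formula is consistent.

*The structure.* Let $S$ be the finite set of truth assignments to the primitive propositions in $\varphi$. For $A \subseteq S$, let $[A]$ be a propositional formula true under exactly the assignments in $A$, with $[\emptyset] = \mathit{false}$. Since $[S]$ is a tautology, $\varphi \wedge Cert([S])$ is consistent by **R2**. Choose a **minimal** set $W \subseteq S$ such that

$$\theta \;=\; \varphi \wedge Cert([W])$$

is consistent. By **D**, $W$ is nonempty. Let $N = (S, \pi, pr)$, where $pr$ is the uniform distribution on $W$, and $\pi(s)$ extends $s$ by making all other primitive propositions false. Thus $pr(A) = 1$ iff $W \subseteq A$.

*The induction.* Call a formula $\chi$ *settled* if $\vdash \theta \Rightarrow (\chi \wedge Cert(\chi))$. By **RK**, tautologies are settled, and so is anything that follows tautologically from finitely many settled formulas. We claim that

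$$\psi \equiv [S_\psi] \ \text{ is settled, for every subformula } \psi \text{ of } \varphi.$$

For a primitive proposition, this equivalence is a tautology. For a negation or a conjunction, it follows tautologically from the equivalences for the immediate subformulas. Now consider $Cert(\psi)$. The induction hypothesis gives $\vdash \theta \Rightarrow Cert(\psi \equiv [S_\psi])$, and there are two cases.

1. Suppose $W \subseteq S_\psi$. Then $[W]$ and $\psi \equiv [S_\psi]$ tautologically imply $\psi$, so **RK** gives $\vdash \theta \Rightarrow Cert(\psi)$. By **4**, $Cert(\psi)$ is settled. Hence so is $Cert(\psi) \equiv [S]$, as required.

2. Suppose $W \not\subseteq S_\psi$. Since $[W]$, $\psi \equiv [S_\psi]$, and $\psi$ tautologically imply $[W \cap S_\psi]$, **RK** gives
$$\vdash (\theta \wedge Cert(\psi)) \Rightarrow (\varphi \wedge Cert([W \cap S_\psi])).$$
The right-hand side is inconsistent by the minimality of $W$, so $\vdash \theta \Rightarrow \neg Cert(\psi)$. By **5**, $\neg Cert(\psi)$ is settled. Hence so is $Cert(\psi) \equiv [\emptyset]$, as required.

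This proves the claim. Since $\theta$ implies $\varphi$, the claim for $\varphi$ itself gives $\vdash \theta \Rightarrow [S_\varphi]$. As $\theta$ is consistent, $S_\varphi \neq \emptyset$. ∎

For example, let $\varphi$ be $\neg p \wedge Cert(p \wedge \neg Cert(q))$. Here $S$ has four elements, and $W$ consists of the one assignment that makes $p$ true and $q$ false. The formula holds at the two states where $p$ is false, both of which have probability 0. This is why we keep the states outside $W$: they are where the agent can have false beliefs.

## 5 Extensions

The proof of the main theorem is now finished. In this section we recover several related results. We use the observation that deleting states of probability 0 does not change the truth value of any formula at the remaining states. This follows by induction on formulas, since the deletion does not change the probability of any set.

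The system $S5^C$ results from replacing **D** by the axiom **T**, $Cert(\varphi) \Rightarrow \varphi$. Let $\mathcal{N}_1$ be the class of probability structures in which every state has positive probability.

**Theorem 5.1** [Hal89, Theorem 4.4]**:** *A formula of $\mathcal{L}^C$ is provable in $S5^C$ iff it is valid in every structure in $\mathcal{N}_1$.*

**Proof:** In these structures only the whole space has probability 1, so **T** is valid. The rest of soundness is as before. Since **T** yields **D**, we can repeat the completeness argument with provability and consistency taken in $S5^C$. We obtain $\vdash \theta \Rightarrow [S_\varphi]$, and **T** adds $\vdash \theta \Rightarrow [W]$. Thus $W \cap S_\varphi \neq \emptyset$. Now delete the states outside $W$. ∎

**Corollary 5.2** [Hal89, Theorem 3.3 and Corollary 4.2]**:** *For $\varphi \in \mathcal{L}^C$, the following are equivalent:*

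1. *$\varphi$ is provable in $S5^C$.*
2. *$Cert(\varphi)$ is valid in every structure in $\mathcal{N}_0$.*
3. *$Cert(\varphi)$ is provable in $KD45^C$.*

**Proof:** Let $N^+$ be $N$ with all its states of probability 0 deleted. Then $Cert(\varphi)$ is valid in $N$ iff $\varphi$ is valid in $N^+$, and $N^+$ ranges over $\mathcal{N}_1$ as $N$ ranges over $\mathcal{N}_0$. Apply Theorems 5.1 and 4.1. ∎

A *generalized probability structure* has a discrete probability function $PR(s)$ for each state $s$, which is used to evaluate $Cert$ at $s$. We identify $\mathcal{N}_0$ with the structures where $PR$ is constant. Let $Supp(s) = \{t : PR(s)(t) > 0\}$. The class $\mathcal{N}^{elt}$ consists of the structures where $t \in Supp(s)$ implies $Supp(t) = Supp(s)$; this says that the support relation, which is always serial, is Euclidean and transitive. It includes the class $\mathcal{N}^{unif}$ of *uniform* structures, where $t \in Supp(s)$ implies $PR(t) = PR(s)$.

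**Corollary 5.3** (cf. [Hal89, Theorem 7.2 and Corollary 7.3])**:** *For the language $\mathcal{L}^C$, the system $KD45^C$ is sound and complete for every class $\mathcal{N}$ with $\mathcal{N}_0 \subseteq \mathcal{N} \subseteq \mathcal{N}^{elt}$, and in particular for $\mathcal{N}^{unif}$.*

**Proof:** Completeness is inherited from $\mathcal{N}_0$. For soundness, only **4** and **5** need a new argument. The truth value of $Cert(\varphi)$ at $s$ depends only on $Supp(s)$, so it is the same at $s$ as at each $t \in Supp(s)$. Both axioms follow. ∎

It is known that satisfiable formulas of S5 and KD45 have models of linear size [Lad77, FHMV95]. The usual selection argument shows that the support we chose is already this small.

**Proposition 5.4:** *If $\varphi$ is consistent with $KD45^C$ and has $m$ subformulas of the form $Cert(\psi)$, then any set $W$ chosen as in the proof of Theorem 4.1 has at most $\max(1,m)$ elements.*

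**Proof:** For each such subformula with $W \not\subseteq S_\psi$, pick a state in $W - S_\psi$. Let $W'$ be the set of states picked, or any one-element subset of $W$ if none is picked. For each subformula $Cert(\psi)$, we have $W' \subseteq S_\psi$ iff $W \subseteq S_\psi$. By induction, replacing $pr$ by the uniform distribution on $W'$ leaves the truth set of every subformula of $\varphi$ unchanged. Thus $\varphi \wedge Cert([W'])$ is satisfiable, and so is consistent by soundness. By minimality, $W' = W$. ∎

## 6 Conclusions

We have proved completeness with one choice from a finite set and one induction on formulas. The only auxiliary fact about provability is **RK**. Each of the three characteristic axioms is invoked at one point: **D** makes the support nonempty, **4** handles the certainties, and **5** handles the uncertainties. Simplicity is partly a matter of judgment, so we record what the earlier methods require.

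*Kripke structures* [Che80, FHMV95]. One extends consistent sets to maximal ones, defines an accessibility relation, constructs witnesses, proves a truth lemma, and checks that the relation is serial, transitive, and Euclidean. One must also restrict to a state and its successors, and arrange that there are few enough states to carry a discrete probability function. Our structure is finite, and has a single probability function, from the outset.

*Direct canonical models.* The shortest alternative that we know is a finite, two-valued version of the construction in [RTEG21]. One first decides all the subformulas of $\varphi$ consistently. The states are valuations of both primitive propositions and modal subformulas that agree with the modal decisions, and the support consists of those that satisfy everything believed. One then proves that the support contains a witness against each subformula not believed, and finishes with a truth lemma. Our choice of $W$ takes the place of the first step, and our induction takes the place of the last. The steps in between disappear: states assign no values to modal formulas, and an appeal to minimality replaces the witness lemma. The saving is smaller here than for the other two methods.

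*Normal forms* [Waj33, Car46]. One derives reduction laws and a replacement rule, uses them to remove nesting, and then proves completeness separately for unnested formulas. We treat nested and unnested formulas together, by carrying both $\chi$ and $Cert(\chi)$ through the induction.

The canonical method remains the more general one. Our argument depends on having one agent and both introspection axioms, and we make no claim for many agents or for systems such as T and S4, which [Hal89] treats using generalized structures.
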